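\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Entrywise Rank-One Completion from Arbitrary Sampling Patterns:\\ Optimal Error and a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of one entry of a rank-one matrix from $m$ entries observed in Gaussian noise of known variance, with no assumption on which entries are observed. Earlier entrywise guarantees for additive noise either require the noise to be very small or deteriorate exponentially with the length of paths in the observation graph. We show that a corrected logarithm followed by one Laplacian solve attains the local minimax error, an effective resistance, up to a factor $1+o(1)$. This holds on every pattern once the signal-to-noise ratio of each observed entry exceeds $(1+o(1))\log m$, and this threshold is sharp, including its constant. We also analyze the problem below the threshold. At a fixed noise level, the number of disjoint paths of length $L$ needed to recover the magnitude of an entry is $L^{\Theta(\log\log L)}$, which is neither polynomial nor exponential.
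\end{abstract}

\section{Introduction}

Matrix completion asks for the missing entries of a low-rank matrix, given noisy values of some of the others. It arises in recommendation systems, panel data and crowdsourcing, where the rank-one case already covers the estimation of worker skills \cite{MOSS}. In such applications the observed positions are seldom uniformly random. One then wants to know, for the pattern at hand, how accurately a particular entry can be recovered.

The pattern can be viewed as a bipartite graph on the rows and columns. For \emph{additive} matrices, $M_{ij}=a_i+b_j$, the minimax squared error of an entry is proportional to the effective resistance between its row and its column \cite{CXY}. For rank-one matrices, $M_{ij}=a_ib_j$, the answer has been known for vanishing noise \cite{HOS} and for dense patterns with short paths \cite{CXY}. Two questions remain. At what noise level does resistance stop governing the error? Beyond that level, is an exponential dependence on path length unavoidable?

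We answer both for Gaussian noise. Let $\lambda$ be the smallest signal-to-noise ratio among the $m$ observed entries. If $\lambda\ge(1+\epsilon)\log m$, resistance gives the exact leading-order error on every pattern, whatever the dynamic range of the matrix (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If $\lambda\le(1-\epsilon)\log m$, there are patterns with vanishing resistance on which even the sign of the entry cannot be found (Theorem~\ref{thm:sign}). At fixed $\lambda$, the sign requires $e^{\Theta(L)}$ disjoint paths of length $L$, whereas the magnitude requires $L^{\Theta(\log\log L)}$ (Theorem~\ref{thm:below} and Corollary~\ref{cor}). The latter is thus the cost of completing a positive matrix.

\subsection{Related work}

Under uniformly random sampling, sharp entrywise guarantees are available in general rank \cite{CFMY}. We confine the discussion to deterministic patterns. \cite{KT} obtain minimum-variance entrywise estimates for rank-one matrices under multiplicative noise, where taking logarithms makes the model exactly linear. \cite{HOS} apply weighted log-least squares to additive noise and show that it is optimal for small disturbances. The reduction of multiplicative data to a Laplacian system by logarithms, which we also use, appears in \cite{BKM} for ranking. Without a correction, however, the logarithm can require $\lambda$ of order $m$ (see Section~\ref{sec:remarks}). \cite{CD} prove stability of a semidefinite relaxation under deterministic perturbations.

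The closest work is \cite{CXY}. For rank-one matrices it combines $K$ edge-disjoint paths of length at most $L$ and bounds the error by $K^{-1/2}$ times a factor exponential in $L$. That bound is shown to be minimax optimal when the sampling is sufficiently dense. It allows sub-Gaussian noise of unknown law, while our estimators use the law of the noise. We show in Section~\ref{sec:remarks} that the logarithmic threshold is unattainable without such knowledge.

Several of our tools are classical. Removing bias by adding imaginary noise is due to \cite{Stef}. For the splitting of a Gaussian observation into independent parts, see \cite{RY}. Polynomial approximation and moment matching are used for functional estimation in \cite{LNS,CL}, and the decay of sign information along paths is familiar from synchronization \cite{AMMSS}. The new difficulty in our main lower bound is that all paths must satisfy the same product constraint exactly. We handle it with a growth inequality for polynomials on a transcendental hypersurface. An inequality of this type for the exponential curve in $\mathbb{C}^2$ was proved in \cite{CP}. Its exponent is superquadratic in the degree, whereas we need a nearly linear one.

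\section{The problem and the estimator}

Let $M=ab^T$ be a real matrix and let $\Omega$ be a fixed set of $m\ge3$ positions. We observe
\[
Y_e=M_e+\sigma\xi_e,\qquad e\in\Omega,
\]
where the $\xi_e$ are independent standard normal variables and $\sigma$ is known. We assume that $M_e^2\ge\lambda\sigma^2$ for all $e\in\Omega$. Regard each $e=(i,j)\in\Omega$ as an edge directed from row $i$ to column $j$. The goal is to estimate $M_{st}$, where row $s$ and column $t$ lie in the same connected component; otherwise the entry is not identifiable. Write $\ell:=\log|M_{st}|$. All logarithms are natural.

Set $v_i:=\log|a_i|$ for rows and $v_j:=-\log|b_j|$ for columns. Let $\chi_{ij}$ be the vector with $1$ at row $i$, $-1$ at column $j$ and $0$ elsewhere, so that $\log|M_e|=\langle\chi_e,v\rangle$. A \emph{unit flow} is a vector $f\in\mathbb{R}^\Omega$ with $\sum_ef_e\chi_e=\chi_{st}$. Every unit flow satisfies
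\begin{equation}\label{eq:flow}
\ell=\sum_ef_e\log|M_e|.
\end{equation}
Give edge $e$ the resistance $r_e:=\sigma^2/M_e^2\le1/\lambda$. The energy of a flow and the effective resistance are
\[
\En(f):=\sum_er_ef_e^2,\qquad R:=\min_{f\text{ a unit flow}}\En(f).
\]

Two things prevent the direct use of \eqref{eq:flow}. The bias of $\log|Y_e|$ accumulates along paths, and the best flow depends on $M$. For the first, we replace $\log|y|$ by
\[
g(y):=\E\log|y+i\zeta|=\tfrac12\E\log(y^2+\zeta^2),\qquad\zeta\sim N(0,1).
\]
For the second, we spend a small part of each observation on estimating its resistance. The estimator has one parameter $\eta\in(0,1]$.

\begin{enumerate}
\item Draw independent standard normal variables $\xi'_e$, and set
\[
U_e:=Y_e+\sigma\sqrt\eta\,\xi'_e,\qquad V_e:=Y_e-\sigma\xi'_e/\sqrt\eta.
\]
These are jointly normal and uncorrelated, hence independent. Both have mean $M_e$, and their variances are $\sigma_1^2:=(1+\eta)\sigma^2$ and $\sigma_2^2:=(1+1/\eta)\sigma^2$.
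\item Set $\hat r_e:=\sigma^2/(V_e^2+\sigma_2^2)$. Let $\hat f$ be the unit flow minimizing $\sum_e\hat r_ef_e^2$, and let $\hat R$ be the minimum.
\item Set $T_e:=\log\sigma_1+g(U_e/\sigma_1)$ and $\hat\ell:=\sum_e\hat f_eT_e$.
\item Walk from $s$, leaving each vertex along an edge chosen in proportion to the outgoing flow of $\hat f$. An electrical flow is acyclic, so this gives a path $\gamma$ to $t$ that contains $e$ with probability $|\hat f_e|$. Output $\hat M_{st}:=e^{\hat\ell}\prod_{e\in\gamma}\operatorname{sign}(U_e)$.
\end{enumerate}

Equivalently, $\hat\ell=\langle\chi_{st},\hat v\rangle$, where $\hat v$ minimizes $\sum_e(T_e-\langle\chi_e,v\rangle)^2/\hat r_e$. One Laplacian system therefore gives the magnitudes of all entries.

\section{Error Analysis}

In this section $c,C>0$ are absolute constants. We begin with the transformation $g$.

\begin{lemma}\label{lem:g}
Let $X\sim N(\mu,1)$ with $|\mu|\ge1$. Then
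\[
0\le\E g(X)-\log|\mu|\le\mu^{-2}e^{-\mu^2/2},\qquad\Var\big(g(X)-X/\mu\big)\le C\mu^{-4}.
\]
\end{lemma}

\begin{proof}
Write $X=\mu+\xi$ and $Z=\xi+i\zeta$, so that $\E g(X)=\E\log|\mu+Z|$. The law of $Z$ is rotation invariant, and $P(|Z|>u)=e^{-u^2/2}$. The average of $\log|\mu+z|$ over the circle $|z|=u$ is $\log\max(|\mu|,u)$. Hence
\[
\E g(X)-\log|\mu|=\int_{|\mu|}^\infty e^{-u^2/2}\,\frac{du}{u}\le\mu^{-2}e^{-\mu^2/2}.
\]

The function $g$ is continuous, and $g'(y)=\E[y/(y^2+\zeta^2)]$ for $y\ne0$. Bounding the density of $\zeta$ by its maximum gives $|g'|\le\sqrt{\pi/2}$. Also $|g'(y)-1/y|\le|y|^{-3}$. Thus on the event $|\xi|\le|\mu|/2$,
\[
|g'(X)-1/\mu|\le8|\mu|^{-3}+2|\xi|\mu^{-2}.
\]
The complementary event has probability at most $2e^{-\mu^2/8}$, and on it the left side is at most $3$. The Gaussian Poincar\'e inequality $\Var h(X)\le\E h'(X)^2$ completes the proof.
\end{proof}

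Our first main result is the following.

\begin{theorem}\label{thm:upper}
Suppose that $\lambda\ge\max\{(1+\eta)\log m,\,1/\eta\}$, and let $\delta:=\eta+(\eta\lambda)^{-1/2}$. For every pattern, matrix and entry as above,
\[
\E(\hat\ell-\ell)^2\le(1+C\delta)R,\qquad
P\big(\operatorname{sign}\hat M_{st}\ne\operatorname{sign}M_{st}\big)\le C\sqrt R.
\]
Moreover, $\E|\hat R-R|\le C\delta R$, and there is a standard normal variable $N$ such that $\E(\hat\ell-\ell-\sqrt R\,N)^2\le C\delta R$.
\end{theorem}

\begin{proof}
We first show that $\hat f$ is nearly optimal, and then condition on it. Put $\rho_e:=\hat r_e/r_e$.

\begin{itemize}
\item \textit{Claim 1: $\E\big[|\rho_e-1|\max(1,\rho_e^{-2})\big]\le C\delta$ and $\E\min(\rho_e,\rho_e^{-1})\ge c$.}

Let $\kappa:=\sigma_2/|M_e|$, so that $\kappa^2\le2/(\eta\lambda)\le2$. Then $\rho_e^{-1}=(1+\kappa G)^2+\kappa^2$ with $G$ standard normal. If $\rho_e\le1$, the first integrand equals $(\rho_e^{-1}-1)\rho_e^{-1}\le C\kappa(1+G^4)$. If $\rho_e>1$ and $|\kappa G|\le1/2$, it is at most $8\kappa|G|$. In the remaining case it is at most $\kappa^{-2}$, and this case has probability at most $2e^{-1/(8\kappa^2)}$. Each case contributes $O(\kappa)$. The second bound holds because $1\le\rho_e^{-1}\le8$ when $0\le G\le1$.

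\item \textit{Claim 2: $\E\,\En(\hat f)\le(1+C\delta)R$ and $\E|\hat R-R|\le C\delta R$.}

Fix $e$ and all $\hat r_{e'}$ with $e'\ne e$. Consider the minimum of $\sum_{e'\ne e}\hat r_{e'}f_{e'}^2$ over unit flows with $f_e=x$. Either only one value of $x$ is feasible, or this minimum has the form $A(x-x_0)^2+A'$ with $A\ge0$. In the first case $\hat f_e$ does not depend on $\hat r_e$. In the second, $\hat f_e=Ax_0/(A+\hat r_e)$.

Let $f_e^\circ$ be the value that $\hat f_e$ takes when $\hat r_e$ alone is replaced by $r_e$. It is independent of $\rho_e$, and in both cases
\[
\min(1,\rho_e^{-1})|f^\circ_e|\le|\hat f_e|\le\max(1,\rho_e^{-1})|f_e^\circ|.
\]
With $Q:=\sum_er_e\E(f_e^\circ)^2$, Claim 1 now gives
\[
\E|\hat R-\En(\hat f)|\le C\delta Q,\qquad\E\hat R\ge cQ.
\]
Using the true optimal flow as a competitor in Step 2 gives $\E\hat R\le R\max_e\E\rho_e\le(1+C\delta)R$. Since $\delta\le2$, it follows that $Q\le CR$, and the first assertion follows. The second follows from it and the fact that $\En(\hat f)\ge R$.

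\item \textit{Claim 3: $\hat\ell-\ell=\sqrt{(1+\eta)\En(\hat f)}\,N+W$, where $N$ is standard normal and independent of $V$, and $\E[W^2\mid V]\le C\En(\hat f)/\lambda$.}

Let $\mu_e:=M_e/\sigma_1$. Then $\mu_e^{-2}=(1+\eta)r_e\le2/\lambda$ and $\mu_e^2\ge\log m>1$. By Lemma~\ref{lem:g},
\[
T_e=\log|M_e|+\frac{U_e-M_e}{M_e}+\beta_e+W_e,
\]
where $0\le\beta_e\le2r_e/\sqrt m$ is deterministic and the $W_e$ are independent and centered, with variances at most $Cr_e/\lambda$. Multiply by $\hat f_e$, sum over $e$ and use \eqref{eq:flow}. Given $V$, the second terms sum to a centered normal variable of variance $(1+\eta)\En(\hat f)$. The terms $W_e$ contribute variance at most $C\En(\hat f)/\lambda$. Finally, by Cauchy--Schwarz,
\[
\Big(\sum_e\hat f_e\beta_e\Big)^2\le4\sum_e\hat f_e^2r_e^2\le4\En(\hat f)/\lambda.
\]
\end{itemize}

Since $\lambda^{-1/2}\le\delta$, Claims 2 and 3 give the bound on $\E(\hat\ell-\ell)^2$. The normal approximation follows from the same claims and the inequality $(\sqrt x-\sqrt R)^2\le x-R$ for $x\ge R$.

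For the sign, note that $\operatorname{sign}M_{st}=\prod_{e\in\gamma}\operatorname{sign}M_e$, because each internal vertex of $\gamma$ occurs twice in the product. The variable $U_e$ has the wrong sign with probability at most $|\mu_e|^{-1}e^{-\mu_e^2/2}\le\sqrt{2r_e/m}$. As $\gamma$ is independent of $U$, the probability of an error is at most
\[
\E\sum_e|\hat f_e|\sqrt{2r_e/m}\le\E\sqrt{2\En(\hat f)}\le C\sqrt R.\qedhere
\]
\end{proof}

The leading term cannot be improved on any pattern.

\begin{theorem}\label{thm:lower}
Let $\lambda\ge1$. For every estimator of $\ell$ there is a rank-one matrix, whose observed entries are within a factor $\exp(\lambda^{-1/3})$ of those of $M$, on which the mean squared error is at least $(1-C\lambda^{-1/3})R$.
\end{theorem}

\begin{proof}
Let $f$ be the optimal flow. By Lagrange's condition, $r_ef_e=\langle\chi_e,\phi\rangle$ for some vector $\phi$, and then $\langle\chi_{st},\phi\rangle=R$. Replace $v$ by $v+\theta\phi/R$, keeping all signs. This changes $\ell$ to $\ell+\theta$ and $M_e$ to $M_e\exp(\theta r_ef_e/R)$.

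Since $|r_ef_e|\le\sqrt{r_eR}\le\sqrt{R/\lambda}$, the exponent is at most $\lambda^{-1/3}$ in absolute value for $|\theta|\le h:=\lambda^{1/6}\sqrt R$. On this interval the Fisher information about $\theta$ is at most $I:=\exp(2\lambda^{-1/3})/R$. The van Trees inequality \cite{GL}, with prior density $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$, bounds the Bayes risk from below by
\[
\frac1{I+\pi^2/h^2}=\frac{R}{\exp(2\lambda^{-1/3})+\pi^2\lambda^{-1/3}}.\qedhere
\]
\end{proof}

Take $\eta=(\log m)^{-1/3}$, which requires no knowledge of $M$ or $\lambda$. If $m\to\infty$ and $\lambda\ge(1+\epsilon)\log m$, the two theorems show that the local minimax risk for $\ell$ is $(1+o(1))R$, uniformly over patterns. If also $R\to0$, then
\[
\hat R^{-1/2}\big(\hat M_{st}/M_{st}-1\big)\Longrightarrow N(0,1),
\]
which gives confidence intervals for the entry.

This conclusion fails just below $\log m$. For odd $L\ge3$, let $\Pat_{K,L}$ be the pattern consisting of $K$ internally vertex-disjoint paths of length $L$ from $s$ to $t$. It has $m=KL$ observations.

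\begin{theorem}\label{thm:sign}
Fix $\epsilon\in(0,1)$. Let $L\to\infty$, $K=\lceil L^{1+\epsilon}\rceil$ and $1\le\lambda\le(1-\epsilon)\log m$. On $\Pat_{K,L}$, every rank-one matrix with entries $\pm\sigma\sqrt\lambda$ has $R\le L^{-\epsilon}$. Yet every estimator gets the sign of $M_{st}$ wrong with probability at least $1/2-o(1)$ on one of these matrices.
\end{theorem}

\begin{proof}
We have $R=L/(K\lambda)$. Choose the signs of all $a_i$ and $b_j$ independently and uniformly. Given $\tau=\operatorname{sign}M_{st}$, the paths are independent, and the edge signs on each are uniform subject to having product $\tau$. With $P_\pm:=N(\pm\sigma\sqrt\lambda,\sigma^2)$, the observations on one path have law
\[
\Big(\frac{P_++P_-}2\Big)^{\otimes L}+\tau\Big(\frac{P_+-P_-}2\Big)^{\otimes L}.
\]
Let $q:=P(\xi_e>\sqrt\lambda)$. Then $\|(P_+-P_-)/2\|_1=1-2q$, so the total variation distance between the laws of all the data under $\tau=\pm1$ is at most
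\begin{equation}\label{eq:sign}
K(1-2q)^L.
\end{equation}
Now $\lambda/2\le(1-\epsilon/2)\log L+o(1)$ and $q\ge c\lambda^{-1/2}e^{-\lambda/2}$. Hence $qL\ge cL^{\epsilon/2}/\sqrt{\log L}$, and \eqref{eq:sign} tends to zero.
\end{proof}

\section{Error Analysis below the Threshold}

We now allow the noise to be of the same order as the entries. Fix $B>1$, let $\sigma^2=1/\lambda$, and consider rank-one matrices with $1\le|M_{ij}|\le B$ for all $i,j$. From here on, constants may depend on $B$.

Suppose the pattern contains $K$ edge-disjoint paths of length at most $L$ from $s$ to $t$. The sign is easily dealt with. The product of the observed signs on a path is correct with probability at least $(1+(1-2q)^L)/2$, so a majority vote over $O((1-2q)^{-2L})$ paths succeeds. Together with \eqref{eq:sign}, this shows that the sign costs $e^{\Theta(L)}$ paths at fixed $\lambda$.

The magnitude behaves differently. Let $\err(K,L)$ be the minimax root mean squared error for $\ell$, maximized over all patterns with such paths. It is nonincreasing in $K$. Define
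\[
\omega(x):=\log\Big(2+\frac{\log x}{\lambda}\Big).
\]

\begin{theorem}\label{thm:below}
Let $L$ be odd and sufficiently large, $1\le\lambda\le\log L$, and $L\le K\le\exp\big(e^{\sqrt{\log L}}\big)$. Then
\[
c\min\big\{1,\ \sqrt L\,K^{-C/\omega(L)}\big\}\ \le\ \err(K,L)\ \le\ C\min\big\{1,\ L\,K^{-c/\omega(K)}\big\}.
\]
The upper bound holds for all $K$. The lower bound holds already for positive matrices on $\Pat_{K,L}$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
For an integer $k\ge0$, let
\[
p_k(z):=\log B-\frac12\sum_{j=1}^k\frac{(1-z^2/B^2)^j}{j},\qquad g_k(y):=\E\,p_k(y+i\sigma\zeta).
\]
The polynomial $g_k$ is real. For $1\le|\mu|\le B$, the logarithmic series gives $\big|p_k(\mu)-\log|\mu|\big|\le B^2e^{-k/B^2}$. With $Z$ as in Lemma~\ref{lem:g}, we have $\E Z^j=0$ for $j\ge1$, so $\E g_k(Y_e)=\E p_k(M_e+\sigma Z)=p_k(M_e)$.

Next, $|1-(M_e+\sigma Z)^2/B^2|\le(1+\sigma|Z|)^2$ and $\E|Z|^{4k}=2^{2k}(2k)!\le(4k)^{2k}$. By the inequalities of Jensen and Minkowski, the standard deviation of $g_k(Y_e)$ is at most $k(1+2\sqrt{k/\lambda})^{2k}$. Thus, on any pattern and for any unit flow $f$, the estimator $\sum_ef_eg_k(Y_e)$ has root mean squared error at most
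\begin{equation}\label{eq:poly}
B^2e^{-k/B^2}\|f\|_1+k\,(2+k/\lambda)^{2k}\|f\|_2 .
\end{equation}

Send flow $1/K$ along each path, so that $\|f\|_1\le L$ and $\|f\|_2\le\sqrt{L/K}$. Take $k=\lfloor\log K/(12\omega(K))\rfloor$. Then $k\le\log K$, so $k(2+k/\lambda)^{2k}\le e^{3k\omega(K)}\le K^{1/4}$. Hence \eqref{eq:poly} is at most $CLK^{-c/\omega(K)}$. A constant estimator gives the bound $C$.
\end{proof}

For the lower bound we construct a short segment of a path along which the alternating product of the entries can be changed almost invisibly. Let $r:=\min\{1/8,(\log B)/32\}$ and let $J,k\ge2$ be integers. For $0\le u\le r$, define $\mathcal V_u$ to be the set of $(x,y)\in(0,\infty)^J\times\mathbb{R}^J$ such that
\[
|\log x_j|\le2r\quad(j\le J),\qquad|\log x_j-y_j|\le r/J\quad(j<J),\qquad\sum_{j=1}^J(\log x_j-y_j)=u.
\]
This set is compact, and it is the translate of $\mathcal V_0$ by $-u$ in the coordinate $y_J$. On it, $x_j\le2$ and $|y_j|\le4r\le1/2$. Let $\Pi$ be the space of polynomials of total degree at most $k$ in $x$ and total degree at most $J$ in $y$. Write $\|F\|$ for the maximum of $|F|$ over complex $x,y$ with all $|x_j|,|y_j|\le2$.

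\begin{lemma}\label{lem:growth}
There is a constant $C$, depending only on $r$, such that with $D:=e^{Ck}J^{CJ}$,
\[
\|F\|\le D\max_{\mathcal V_0}|F|\qquad\text{for all }F\in\Pi.
\]
\end{lemma}

The proof is in the appendix. We use the lemma through its dual form.

\begin{lemma}\label{lem:priors}
If $0<u\le r$ and $u<1/D$, there are probability measures $\pi_0$ on $\mathcal V_0$ and $\pi_u$ on $\mathcal V_u$ that give the same integral to every $F\in\Pi$.
\end{lemma}

\begin{proof}
Otherwise the two compact convex sets of moment vectors are strictly separated. Since $\Pi$ contains the constants, some real $F\in\Pi$ is then negative on $\mathcal V_0$ and positive on $\mathcal V_u$. It has a zero between each point of $\mathcal V_0$ and the translate of that point in $\mathcal V_u$. On the segment joining them, Cauchy's estimate gives $|\partial F/\partial y_J|\le\|F\|$. Therefore
\[
0<\max_{\mathcal V_0}|F|\le u\|F\|\le uD\max_{\mathcal V_0}|F|,
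\]
which contradicts $uD<1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:below}]
Write $\omega=\omega(L)$. Suppose that under two priors $\ell$ takes constant values differing by $\Delta$, and that the laws of the data are within total variation distance $1/2$. Then any estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of them, so $\err(K,L)\ge\Delta/4$.

Traverse each path of $\Pat_{K,L}$ from $s$ to $t$. Call an edge \emph{forward} if it goes from a row to a column, and \emph{backward} otherwise. Assign the value $\sqrt B\,e^{z_e}$ to edge $e$. For a vertex $w$, let $S_w$ be the sum of $z_e$ over the forward edges before $w$, minus the sum over the backward edges before $w$. Suppose that
\begin{equation}\label{eq:valid}
\text{all paths have the same total $S_t$, and }|S_w|\le8r\text{ for all }w.
\end{equation}
Then $a_i=\sqrt B\,e^{-S_i}$ and $b_j=e^{S_j}$ define a rank-one matrix with these observed values. All its entries lie in $[1,B]$, and $\ell=\log\sqrt B+S_t$.

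\begin{itemize}
\item \textit{Claim 1: For every $K\ge1$, $\err(K,L)\ge c\min\{1,\sqrt{L/(K\lambda)}\}$.}

Compare $z=0$ with the assignment that spreads a total $\Delta\le r$ evenly over the forward edges of each path. The Kullback--Leibler divergence is at most $CK\lambda\Delta^2/L$, and Pinsker's inequality gives the claim.
\end{itemize}

If $\lambda>(\log L)/(120B)$, then $\omega$ is bounded by a constant. In that case Claim 1 gives $\err(K,L)\ge c\sqrt L/K$, which suffices. Assume from now on that $\lambda\le(\log L)/(120B)$, and set
\[
J:=\Big\lceil\frac{36\log K}{\log L}\Big\rceil,\qquad k:=\Big\lceil\frac{2000B\log K}{\omega}\Big\rceil,\qquad h:=\lceil L^{1/3}\rceil.
\]
A \emph{segment} consists of $J$ consecutive blocks of $2h$ edges, each beginning with a forward edge. Given $(x,y)\in\mathcal V_u$, put $z_e=\log x_j$ on the first edge of block $j$, put $z_e=y_j/h$ on its $h$ backward edges, and put $z_e=0$ on its other edges. The signed total over the segment is $u$. Every signed partial sum is at most $r+2r+4r=7r$ in absolute value.

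\begin{itemize}
\item \textit{Claim 2: Under the priors of Lemma~\ref{lem:priors}, the laws of the observations on one segment are within total variation distance $4K^{-3}$.}

Let $\psi$ be a function of these observations with $|\psi|\le1$, and let $H(x,y)$ be its expectation. A Gaussian density with covariance $\sigma^2I$ and complex mean vector $\nu$ has $L^1$ norm $\exp(\lambda\|\operatorname{Im}\nu\|_2^2/2)$. Hence $H$ extends to an entire function bounded by this quantity.

Write $H=\sum_{p,p'\ge0}H_{p,p'}$, where $H_{p,p'}$ is homogeneous of degree $p$ in $x$ and $p'$ in $y$. Fix $(x,y)\in\mathcal V_0\cup\mathcal V_u$, and apply Cauchy's estimate to $H(\alpha x,\beta y)$ on the circles $|\alpha|=\rho_1$ and $|\beta|=\rho_2\le h$. Since $|e^w-1|\le2|w|$ for $|w|\le1$, we obtain
\[
|H_{p,p'}(x,y)|\le\exp\big(2B\lambda J(\rho_1^2+\rho_2^2/h)\big)\,\rho_1^{-p}\rho_2^{-p'}.
\]
For the terms with $p'>J$, take $\rho_1=2$ and $\rho_2=\sqrt h$. Their absolute values sum to at most
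\[
2e^{10B\lambda J}h^{-J/2}\le2L^{-J/12}\le2K^{-3}.
\]
For the terms with $p>k$, take $\rho_1=2e^{\omega/2}$ and $\rho_2=2$. Then $\lambda(\rho_1^2+\rho_2^2/h)\le13\log L$, and $J\log L\le37\log K$. Their absolute values therefore sum to at most
\[
2K^{962B}e^{-k\omega/2}\le2K^{-3}.
\]
The remaining terms form a polynomial in $\Pi$. Thus $|\int H\,d\pi_0-\int H\,d\pi_u|\le8K^{-3}$, which proves the claim.
\end{itemize}

The restriction on $K$ gives $J\le37e^{\sqrt{\log L}}$. For large $L$ we thus have $2Jh\le\sqrt L$, so each path has room for $n:=\lfloor\sqrt L\rfloor$ segments. Also $\omega\le\sqrt{\log L}$, so
\[
J\log J\le\frac{C\log K}{\sqrt{\log L}}\le\frac{C\log K}{\omega},\qquad\text{and hence}\qquad D\le K^{C/\omega}.
\]

Take $u:=\min\{r/n,1/(2D)\}$. Under the first prior, draw all segments on all paths independently from $\pi_0$. Under the second, draw them from $\pi_u$. Put $z_e=0$ on the remaining edges. Both priors satisfy \eqref{eq:valid}, with totals $0$ and $nu\le r$ respectively. By Claim 2, the laws of the data are within total variation distance $4nK^{-2}\le1/2$. Consequently
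\[
\err(K,L)\ge nu/4\ge c\min\{1,\sqrt L\,K^{-C/\omega}\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Fix a sufficiently small $\epsilon>0$, and let $K^*$ be the least $K$ with $\err(K,L)\le\epsilon$. For large odd $L$, uniformly over $1\le\lambda\le\log L$,
\[
\log K^*=\Theta\Big(\log L\cdot\log\Big(2+\frac{\log L}\lambda\Big)\Big).
\]
In particular, $K^*=L^{\Theta(\log\log L)}$ at any fixed $\lambda\ge1$. The same holds if the matrices are known to be positive.
\end{corollary}

\begin{proof}
Write $\omega=\omega(L)$, and note that $\omega\ge1$. If $\log K=A\omega\log L$ with $A\ge1$, then $\omega(K)\le(2+\log A)\omega$. For a large enough constant $A$, the upper bound of Theorem~\ref{thm:below} is therefore below $\epsilon$.

Conversely, let $C$ be the constant in the exponent of the lower bound. If $\omega\ge4C$, that bound is a positive constant at $K=\lfloor L^{\omega/(2C)}\rfloor$. If $\omega<4C$, Claim 1 above gives $K^*\ge L/\lambda\ge\sqrt L$, which suffices.
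\end{proof}

We record two further consequences of Theorem~\ref{thm:below}.

\begin{enumerate}
\item At fixed $\lambda$, the error is $K^{-\Theta(1/\log\log L)}$ throughout the range $L^{C\log\log L}\le K\le\exp((\log L)^{O(1)})$. The resistance $\Theta(L/K)$ does not predict even the exponent of $K$ there.
\item Take $K=L^2$ and $1\le\lambda\le c\log m$, with $c$ small. Then $R\le1/L$ on $\Pat_{K,L}$, but the minimax error stays bounded away from zero. A signal-to-noise ratio of order $\log m$ is thus necessary in Theorem~\ref{thm:upper} even for positive matrices.
\end{enumerate}

\section{Remarks and Extensions}\label{sec:remarks}

\begin{enumerate}
\item \textit{Rank-one tensors:}

For a rank-one tensor of any order, the logarithm of the magnitude of an entry is again $\langle\chi_e,v\rangle$, where $\chi_e$ is the indicator vector of its indices. Define unit flows by the same linear equation. One exists exactly when the magnitude of the target is identifiable. The graph structure was used in Theorem~\ref{thm:upper} only for the sign. The other assertions of that theorem, Theorem~\ref{thm:lower} and the bound \eqref{eq:poly} therefore hold for tensors without change. If $\lambda\ge(2+\epsilon)\log m$, all observed signs are correct with probability $1-o(1)$. Elimination modulo $2$ then gives the sign of the target whenever it is identifiable.

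\item \textit{The uncorrected logarithm:}

On $\Pat_{K,L}$, let the entries along every path repeat the values $1,2,4,2$. For small $\sigma$,
\[
\E\log|Y_e|=\log M_e-\frac{\sigma^2}{2M_e^2}+O(\sigma^4).
\]
Since $1-\frac14+\frac1{16}-\frac14\ne0$, the estimator $\sum_ef_e\log|Y_e|$ has bias of order $\sigma^2L$ for large $L$ and every fixed unit flow $f$. Here $R$ is of order $\sigma^2L/K$, so the squared bias is of order $Rm/\lambda$. Replacing the logarithm by $g$ thus lowers the required signal-to-noise ratio from order $m$ to $\log m$.

\item \textit{Noise of unknown law:}

Suppose we know only that the noise variables are independent and centered, each supported on an interval of length $2\sigma\le1$. Such noise is sub-Gaussian. On $\Pat_{K,L}$, let $Y_e$ take the two values $1\pm\sigma$, with mean $M_e\in[1-\sigma,1+\sigma]$. If all entries are $1$, the $Y_e$ are independent and uniform on these two values.

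For a second hypothesis, give the backward edges the value $1$ and generate the forward edges of each path in order. Let $X$ be the product of those generated so far, and let $d:=\min\{\sigma,1-1/(2X)\}$. Choose the next value from $\{1+\sigma,1-d\}$ with mean $1$. Then $X$ is absorbed at $1/2$. The variables $M_e-1$ are martingale differences, so all their nonempty multilinear moments vanish. The $Y_e$ are therefore again independent and uniform.

At each step, the mean of $\sqrt X\,\mathbf 1\{X>1/2\}$ is multiplied by at most $(\sqrt{1+\sigma}+\sqrt{1-\sigma})/2\le1-\sigma^2/8$. Conditioning on absorption along every path thus changes the law of the data by at most $\sqrt2Ke^{-\sigma^2L/16}$ in total variation. After this conditioning the values extend to a rank-one matrix with $M_{st}=1/2$.

Take $K=\lceil L^{1+\epsilon}\rceil$ and $\sigma^2=L^{\epsilon-1}$. Then $R\to0$ and $\lambda=m^{1/2-O(\epsilon)}$, yet $M_{st}=1$ cannot be distinguished from $M_{st}=1/2$. Theorem~\ref{thm:upper} therefore has no analogue at logarithmic signal-to-noise ratio when the noise laws are arbitrary.
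\end{enumerate}

\section{Conclusions}

For a rank-one matrix observed in Gaussian noise, effective resistance gives the entrywise error on all patterns down to a signal-to-noise ratio of $\log m$, and no further. At a fixed noise level, an exponential number of paths is needed only for the sign. The magnitude needs $L^{\Theta(\log\log L)}$ paths.

We have not determined the best constant in the threshold when the signs are known. The two bounds of Theorem~\ref{thm:below} also separate when $K$ is larger than quasi-polynomial in $L$. The cases of unknown noise variance and of higher rank remain open.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:growth}}

When one of the $x_j$ travels once around the origin, it returns to its starting value while $\log x_j$ increases by $2\pi i$. A polynomial that is small on $\mathcal V_0$ is therefore small, for fixed $x$, on $J+1$ parallel hyperplanes in $y$. Since its degree in $y$ is at most $J$, it must then be small everywhere. We now make this quantitative.

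We first need an extrapolation bound that does not depend on the number of variables. Let $P$ be a complex polynomial of total degree at most $n$, with $|P|\le1$ on the real cube $\|z\|_\infty\le1$. Then for $\rho\ge1$,
\begin{equation}\label{eq:extrap}
|P(z)|\le(5\rho)^{2n}\qquad\text{for all complex }z\text{ with }\|z\|_\infty\le\rho.
\end{equation}
To see this, recall Bernstein's inequality: a univariate polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^n$ at any $w\in\mathbb{C}$. The polynomial
\[
(\alpha,\beta)\mapsto P\big((\alpha\operatorname{Re}z+\beta\operatorname{Im}z)/(2\rho)\big)
\]
is bounded by $1$ on $[-1,1]^2$ and equals $P(z)$ at $(2\rho,2\rho i)$. Applying Bernstein's inequality in each variable gives \eqref{eq:extrap}.

Write $\lesssim$ for an inequality up to a factor $e^{Ck}J^{CJ}$, with $C$ depending only on $r$. Let $\varepsilon:=\max_{\mathcal V_0}|F|$, and normalize so that $\|F\|=1$. By \eqref{eq:extrap}, $|F|\lesssim1$ on any polydisc of constant radius. Fix a positive vector $x$ with $|\log x_j|\le r$ for all $j$. For $q\in\{0,\dots,J\}$, let $\mathbf 1_q$ be the indicator vector of the first $q$ coordinates. Logarithms, exponentials and products of vectors are taken coordinatewise.

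\begin{itemize}
\item \textit{Claim 1: There is $\vartheta\in(0,1)$, depending only on $r$, such that}
\[
|F(x,\ \log x-d+2\pi i\mathbf 1_q)|\lesssim\varepsilon^\vartheta
\]
\textit{for all $q$ and all real $d$ with $\sum_jd_j=0$ and $|d_j|\le r/J$ for $j<J$.}

Consider the entire function
\[
G(w):=F\big(xe^{w\mathbf 1_q},\ \log x-d+w\mathbf 1_q\big).
\]
For $w\in[-r,r]$ its argument lies in $\mathcal V_0$, so $|G(w)|\le\varepsilon$. On the ellipse with foci $\pm r$ and semi-major axis $10$, we have $|G|\lesssim1$. The point $2\pi i$ lies in the domain between the interval and the ellipse. Let $\vartheta$ be the harmonic measure of the interval in this domain, seen from $2\pi i$. The maximum principle for the subharmonic function $\log|G|$ gives $|G(2\pi i)|\lesssim\varepsilon^\vartheta$. Since $e^{2\pi i}=1$, this is the claim.

\item \textit{Claim 2: $|F(x,y)|\lesssim\varepsilon^\vartheta$ for all complex $y$ with $\|y\|_\infty\le12$ and $\sum_j(y_j-\log x_j)=2\pi iq$.}

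The expression in Claim 1 is a polynomial of degree at most $J$ in $(d_1,\dots,d_{J-1})$. Apply \eqref{eq:extrap}, after rescaling, with $\rho=20J/r$. At the cost of a factor $J^{CJ}$, the bound of Claim 1 extends to all complex $d$ with $\sum_jd_j=0$ and $\|d\|_\infty\le20$. Now take $d=\log x+2\pi i\mathbf 1_q-y$.

\item \textit{Claim 3: $|F(x,y)|\lesssim\varepsilon^\vartheta$ for all complex $y$ with $\|y\|_\infty\le2$.}

The function $w\mapsto F(x,y+w\mathbf 1_J)$ is a polynomial of degree at most $J$. Consider the nodes
\[
w_q:=\frac1J\Big(2\pi iq+\sum_j(\log x_j-y_j)\Big),\qquad q=0,\dots,J.
\]
They satisfy $|w_q|\le9$, so Claim 2 applies at each of them. They are at distance at least $2\pi/J$ from one another. Lagrange interpolation at $w=0$ therefore loses a factor of at most $(J+1)(9J/2\pi)^J$.
\end{itemize}

Claim 3 holds for every $x$ in the real cube $[e^{-r},e^r]^J$. For each fixed $y$, apply \eqref{eq:extrap} in the variable $x$, after centering and rescaling this cube. The bound extends to all complex $x$ with $\|x\|_\infty\le2$ at the cost of a factor $e^{Ck}$. Hence $1=\|F\|\lesssim\varepsilon^\vartheta$. Raising both sides to the power $1/\vartheta$ changes only the constant $C$, and gives $\|F\|\le D\varepsilon$. \qed

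\end{document}
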